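# How Many Deployments Does Safe Sim-to-Real Transfer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-complexity bounds for safe sim-to-real transfer let the agent change its policy after every real episode. We ask what happens when it may deploy only $R$ policies. We consider a tabular constrained MDP with $M=HSA$ transition rows and a simulator that is wrong on at most $k$ of them, at unknown positions. Let $\gamma=\xi\epsilon/H^2$, where $\epsilon$ is the planning accuracy and $\xi$ is the margin of a safe baseline policy. For $R\ge2$ and $\gamma\le M^{-1/2}$, we show that the minimax number of real episodes is

$$
\widetilde\Theta\Big(\frac1{\gamma^2}+\frac{M^{\kappa}}{\gamma}\Big),\qquad
\kappa=\begin{cases}\lceil k/R\rceil&\text{if $R$ does not divide $k$},\\ k/R+\tfrac12&\text{if $R$ divides $k$}.\end{cases}
$$

Here $k$, $\xi/H$, the separation gap and the number of successors per row are held fixed. In particular, $k+1$ deployments are necessary and sufficient for the fully adaptive rate, however long the horizon. A single deployment needs $\widetilde\Theta(M^kH^5/(\xi^3\epsilon^2))$ episodes, of which a factor $H/\xi$ is caused by safe exploration. A second deployment removes both this factor and $M^k$ from the leading term as $\epsilon\to0$. The resulting term is smaller by a factor $H$ than that of the fully adaptive algorithm of Ni and Kamgarpour (2026).

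## 1 Introduction

Sim-to-real transfer is usually organized as a loop. A policy is prepared in simulation and run on the real system, and the data are used to repair the simulator (Chebotar et al., 2019). In a safety-critical system each pass is expensive, because a new policy must be reviewed before it runs. The number of deployments is therefore a resource in its own right (Matsushima et al., 2021).

Existing theory for repairing a simulator mainly counts samples. Jiang (2018) corrects a model one wrong state-action pair at a time, for a known reward, with a guarantee that depends on the values of the partially repaired models. Qu et al. (2025) locate the wrong transitions under a separation condition. Ni and Kamgarpour (2026) add safe exploration and reward-free planning, and show that the leading term of the sample complexity scales with the size of the *mismatch region* $\mathcal B$. The last two algorithms compute a new policy after every episode. This leads to our question:

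> *If a simulator is wrong in only $k$ unknown places, how many deployments does safe transfer need, and what does it cost to use fewer?*

Two extreme cases have been studied. If the mismatch is uniformly small, exploration policies computed in simulation remain useful in the real system (Wagenmaker et al., 2024). If there is no simulator, non-adaptive data collection is exponentially expensive (Xiao et al., 2022), and efficient learning needs a number of deployments nearly linear in the horizon (Huang et al., 2022; Zhang et al., 2022).

Neither case answers the question. One badly wrong row can open a region that the simulator considers unreachable, or block a route that it considers reliable. The agent does not know at which steps this happens, and checking the steps one at a time takes $H$ deployments.

Our contributions are as follows.

1. We give a safe algorithm for every $R$, running in polynomial time per episode (Theorem 4.1). It guesses the *positions* of several mismatches and travels through them without knowing their transition probabilities.
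2. We prove a lower bound with the same exponent of $M$ for every pair $(k,R)$ (Theorem 4.2). The exponent is a half-integer when $R\ge2$ divides $k$.
3. We show that safe exploration costs a factor $H/\xi$ with one deployment, and that a second deployment removes this cost from the leading term (Theorems 4.2 and 4.4).

To our knowledge, no trade-off between deployments and samples in terms of $|\mathcal B|$ was known, even without constraints. Appendix A gives further comparisons and credits.

## 2 Problem setting

We use the model of Ni and Kamgarpour (2026) and add a limit on the number of deployments.

**Notation.** We write $\mathrm{TV}$ for total variation distance and $D(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for Hellinger distance. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide logarithms of $M$, of $1/\delta$ and of the bound itself.

### 2.1 Constrained Markov decision processes

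There are $S$ states, $A\ge2$ actions, a horizon $H$ and an initial state $s_1$. A *triple* is $z=(h,s,a)$, and $h(z)$ denotes its step. There are $M=HSA$ triples. We call $u$ *earlier* than $z$ if $h(u)<h(z)$. A kernel $Q$ assigns to each triple a next-state distribution $Q_z$, called its *row*.

Policies may be randomized and may depend on the history of the current episode. In particular, they may be mixtures drawn once per episode. We write $\mathbb P^{Q,\pi}$ for the law of a trajectory and $d^{Q,\pi}(z)$ for the probability that it visits $z$. A utility $f$ maps triples to $[0,1]$, and its value is $V_f^{Q,\pi}=\sum_z d^{Q,\pi}(z)f(z)$.

The real kernel $P$ is unknown. The simulator $P^{\rm sim}$, a constraint utility $c$ and a threshold $\ell\ge 0$ are known. A policy is *feasible* if $V_c^{P,\pi}\ge\ell$. The *reach* of a triple is

$$q(z)=\max_\pi d^{P,\pi}(z).$$

### 2.2 Safe sim-to-real transfer with $R$ deployments

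In deployment $t=1,\dots,R$, the agent uses all earlier data to choose a policy $\pi^t$ and a number of episodes. It then observes that many independent real trajectories of $\pi^t$. An algorithm has *budget* $N$ if it never uses more than $N$ episodes in total.

**Objective.** With probability at least $1-\delta$, the following should hold.

- *Safe exploration.* Every $\pi^t$ is feasible.
- *Planning accuracy.* For every reward utility $r$, the agent returns, without further interaction, a feasible policy whose value is within $\epsilon$ of the best feasible value.

### 2.3 Assumptions

**Assumption 2.1 (Slater's condition).** A policy $\pi^0$ and a margin $\xi>0$ with $V_c^{P,\pi^0}\ge\ell+\xi$ are known.

**Assumption 2.2 (Separation).** For known $0\le\epsilon_s\le\sigma_s\le1$, every triple satisfies $\mathrm{TV}(P_z,P_z^{\rm sim})\in[0,\epsilon_s]\cup[\sigma_s,1]$.

The mismatch region is $\mathcal B=\{z:\mathrm{TV}(P_z,P_z^{\rm sim})>\epsilon_s\}$, and the separation gap is $\sigma=\sigma_s-\epsilon_s$. We allow $\sigma=0$, in which case Assumption 2.2 is vacuous.

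**Assumption 2.3 (Size bounds).** An integer $k$ with $\max\{1,|\mathcal B|\}\le k\le M$ is known. So is a bound $\Gamma$ on the support size of the rows of $P$.

The choice $\Gamma=S$ is always valid. Let $N_R^\star$ be the least budget with which the Objective can be met on all instances satisfying these assumptions. Throughout,

$$
\alpha=\frac\xi H,\qquad \gamma=\frac{\xi\epsilon}{H^2},\qquad g=\frac{\gamma}{8k},\qquad \tau=\frac{H\gamma}4,\qquad j=\Big\lceil\frac kR\Big\rceil,\qquad \kappa=j+\tfrac12\mathbf 1_{\{R\text{ divides }k\}}.
$$

## 3 Algorithm design

Mismatches can be hidden behind one another. When $R<k$, a single deployment must therefore pass through mismatches that have never been observed. Algorithm 1 does so with a randomized *probe*.

> **Algorithm 1: Safe transfer with $R$ deployments**
>
> **Input:** $P^{\rm sim},\pi^0,\xi,\epsilon_s,k,\Gamma,\epsilon,\delta$ and a batch size $n$.
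>
> 1. For $t=1,\dots,R$:
>    - build the model $\hat P^t$ and the flagged set $\hat{\mathcal B}^t$;
>    - form the probe $\mu^t$;
>    - run $\pi^t=\alpha\mu^t+(1-\alpha)\pi^0$ for $n$ episodes.
> 2. Build $\hat P=\hat P^{R+1}$.
> 3. Given $r$, return a maximizer of $V_r^{\hat P,\pi}$ subject to $V_c^{\hat P,\pi}\ge\ell+\tau$.

**Constructing the model.** Let $N$ be the planned total number of episodes, and set

$$\beta=\Gamma\log(N+1)+\log(2MN/\delta).$$

Let $n_t(z)$ and $\hat p_z^t$ be the visit count and the empirical row before deployment $t$. Define

$$
\mathcal C_z^t=\{p:\ n_t(z)D^2(p,\hat p^t_z)\le\beta\},\qquad w_t(z)=\min\{2,\ 4\beta/n_t(z)\}.
$$

For an unvisited triple, $\mathcal C_z^t$ is the whole simplex and $w_t(z)=2$. The widths $w_t(z)$ do not increase with $t$.

If $\mathcal C_z^t$ contains a row within total variation $\epsilon_s$ of $P_z^{\rm sim}$, we let $\hat P_z^t$ be such a row. Otherwise we *flag* $z$, by placing it in $\hat{\mathcal B}^t$, and set $\hat P_z^t=\hat p_z^t$.

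**Lemma 3.1.** With probability at least $1-\delta$, the following hold for all $t$ and $z$.

1. $D^2(\hat P_z^t,P_z)\le w_t(z)$.
2. If $z\notin\mathcal B$, then $z\notin\hat{\mathcal B}^t$ and $\mathrm{TV}(\hat P_z^t,P_z)\le2\epsilon_s$.
3. If $z\in\mathcal B\setminus\hat{\mathcal B}^t$, then $w_t(z)\ge\sigma^2$.
4. If deployment $t$ has $n$ episodes, then $d^{P,\pi^t}(z)\,w_{t+1}(z)\le16\beta/n$.

**Routing through unknown rows.** Fix a set $Z$ of triples, viewed as a guess of where the model is still wrong. For a triple $u$, let $v_u(h,s)$ be the largest probability under $\hat P^t$, starting from $s$ at step $h$, of visiting $u$ without visiting $Z$ at steps $h,\dots,h(u)-1$. Dynamic programming gives one Markov policy that attains all these values. Neither the values nor this policy depend on the rows in $Z$.

Given a target $z$, define the policy $\pi[Z,z]$ as follows. Draw a uniformly random subset $W\subseteq Z$. The *waypoints* are $z$ and the members of $W$ earlier than $z$. At step $h\le h(z)$, follow the policy for the earliest waypoint $u$ with $h(u)\ge h$. Ties and later actions are arbitrary.

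**Lemma 3.2.** For every kernel $Q$ that agrees with $\hat P^t$ outside $Z$,

$$d^{Q,\pi[Z,z]}(z)\ge2^{-|Z|}\max_\pi d^{Q,\pi}(z).$$

So the contents of the wrong rows never have to be guessed.

**The probe.** In each episode, $\mu^t$ makes three draws and then follows $\pi[Z,z]$.

- It draws $i$ uniformly from $\{0,\dots,k-1\}$.
- It draws a uniformly random set $Z$ of $i$ triples.
- It draws the target $z$ uniformly from all triples with probability $1/2$, and otherwise uniformly from $\hat{\mathcal B}^t$ (from all triples if this set is empty).

**Ensuring safe exploration.** Since $c\ge0$ and $\ell+\xi\le H$, we have $V_c^{P,\pi^t}\ge(1-\alpha)(\ell+\xi)\ge\ell$. Thus Algorithm 1 explores safely with probability one, even if $k$ or $\sigma_s$ is misspecified.

## 4 Theoretical guarantees

Our upper bounds require the errors outside $\mathcal B$ to be small:

$$
\epsilon_s\le\frac{\gamma}{2^{20}\,4^{j}k^3H}.\tag{1}
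$$

This includes the case $\epsilon_s=0$. We have not optimized constants or powers of $k$.

**Theorem 4.1 (Upper bound).** Let Assumptions 2.1–2.3 and (1) hold, and let $\epsilon\le H/2$. Algorithm 1 meets the Objective if $\nu:=\alpha n/(2^{29}\beta k^6)$ satisfies any one of the following:

- (a) $\nu\ge M^j/g^2$;
- (b) $R\ge2$, $\sigma>0$ and $\nu\ge1/g^2+M^\kappa/(\sigma g)$;
- (c) $R\ge2$ and $\nu\ge M/g^2+M^\kappa/g$.

Hence $N_1^\star=\widetilde{\mathcal O}(k^8\Gamma M^k/(\alpha\gamma^2))$, and for $R\ge2$,

$$
N_R^\star=\widetilde{\mathcal O}\left(\frac{Rk^8\Gamma}{\alpha}\min\Big\{\frac{M^j}{\gamma^2},\ \frac1{\gamma^2}+\frac{M^\kappa}{\sigma\gamma},\ \frac M{\gamma^2}+\frac{M^\kappa}\gamma\Big\}\right).
$$

Conditions (a) and (c) need no separation. The bound is polynomial in all parameters whenever $R$ is at least a constant fraction of $k$.

For the lower bound, define

$$\Phi_R(x)=\min\Big\{\frac{x^j}{\gamma^2},\ \frac1{\gamma^2}+\frac{x^\kappa}\gamma\Big\}.$$

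**Theorem 4.2 (Lower bound).** Let $S\ge16$, $H\ge16k\log_2S$, $\Gamma\ge2$, $\epsilon_s<1$, $\xi,\epsilon\le H/16$ and $\delta\le1/10$. For an absolute constant $c_0>0$,

$$
N_1^\star\ge\frac{c_0}{\alpha\gamma^2}\Big(\frac M{128k}\Big)^k,\qquad N_R^\star\ge c_0\,\Phi_R\Big(\frac M{128k}\Big)\quad\text{for every }R\ge2.
$$

Both bounds hold for a single known reward. The second holds even if unsafe exploration is permitted.

Since $j=\kappa=1$ for all $R>k$, the upper bound never needs more than $k+1$ deployments. Combining the theorems gives the following.

**Corollary 4.3.** Assume the conditions of both theorems, and fix $k$ and $\Gamma$. Then

$$N_1^\star=\widetilde\Theta\Big(\frac{M^kH^5}{\xi^3\epsilon^2}\Big).$$

If $\alpha$ and $\sigma>0$ are also fixed, then $N_R^\star=\widetilde\Theta(\Phi_R(M))$ uniformly over $R\ge2$.

For example, with $k=4$ and $\gamma\le M^{-1/2}$ the rates are:

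| $R=1$ | $R=2$ | $R=3$ | $R=4$ | $R\ge5$ |
|---|---|---|---|---|
| $M^4/\gamma^2$ | $\gamma^{-2}+M^{5/2}/\gamma$ | $\gamma^{-2}+M^2/\gamma$ | $\gamma^{-2}+M^{3/2}/\gamma$ | $\gamma^{-2}+M/\gamma$ |

Thus $k+1$ deployments match unlimited adaptivity. Fewer do not: at $\gamma=1/M$, every $R\le k$ needs order at least $M^{5/2}$ episodes, against $M^2$ for $R=k+1$.

If safe exploration is not required, the mixing weight in Algorithm 1 can be set to one, and the same proof removes the prefactor $1/\alpha$. So with one deployment, safe exploration costs a factor $H/\xi$. This cost can be kept out of the leading term by planning the last deployment from data.

> **Algorithm 2.** Run the first $R-1$ deployments of Algorithm 1. Write $\hat d^\pi=d^{\hat P^R,\pi}$ and $\lambda=g/4$. Solve the following program, which is concave in the occupancy measure:
> $$\pi^+\in\arg\max_\pi\Big\{\sum_{z\in\hat{\mathcal B}^R}\log(\hat d^\pi(z)+\lambda):\ V_c^{\hat P^R,\pi}\ge\ell-\xi/4\Big\}.$$
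> Set $\pi^+=\pi^0$ if it is infeasible. Run $\pi^R=\frac12\pi^++\frac12\pi^0$ for $n'$ episodes, and plan as in Algorithm 1.

**Theorem 4.4.** Let Assumptions 2.1–2.3 and (1) hold, with $R\ge2$, $\sigma>0$ and $\epsilon\le\min\{\xi,H/2\}$. Algorithm 2 meets the Objective if $\nu\ge M^{\lceil k/(R-1)\rceil}/(\sigma g)$ and $n'\ge2^{20}\beta k/\gamma^2$. Hence

$$
N_R^\star=\widetilde{\mathcal O}\left(\frac{k\Gamma H^4}{\xi^2\epsilon^2}+\frac{Rk^7\Gamma M^{\lceil k/(R-1)\rceil}}{\alpha\sigma\gamma}\right).
$$

The leading term of Ni and Kamgarpour (2026) is $|\mathcal B|SH^5/(\xi^2\epsilon^2)$ episodes, with one deployment per episode. For $k=|\mathcal B|$ and $\Gamma=S$, Theorem 4.4 improves it by a factor $H$ using two deployments. The price is knowledge of $k$ and a larger $1/\epsilon$ term. By Theorem 4.2, exponential growth of that term in $k/R$ is unavoidable.

**Proof sketch.** Consider mismatches of reach about $\rho$. A probe that correctly guesses $i$ unresolved mismatches either behaves as planned or runs into another one. In both cases it samples a new mismatch. Repeating this argument shows that one deployment resolves $a$ mismatches once $n\rho\gtrsim M^a$.

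The last deployment must also estimate the remaining $b$ mismatches to accuracy $\gamma/\rho$, which takes $n\gtrsim M^b\rho/\gamma^2$. The algorithm succeeds if, for every $\rho$, there are such integers with $(R-1)a+b\ge k$. A chain of $k$ hidden doors gives the matching obstruction.

The half-integer arises because the instance chooses $\rho$. Take $k=R=2$. Finding both doors in the first deployment costs $M^2/\rho$. Finding only one and estimating the other without knowing its position costs $M\rho/\gamma^2$. At $\rho=\gamma\sqrt M$, both options cost $M^{3/2}/\gamma$.

## 5 Conclusion and future work

The size of the mismatch region controls the adaptivity that safe transfer requires, as well as its sample complexity. One deployment per wrong row, plus one, gives the fully adaptive rate. We determined the exponent of $M$ for every smaller number of deployments.

**Limitations and future work.** The upper bounds carry a factor $\Gamma\le S$ that the lower bound lacks. For growing $k$, the bases $M$ and $M/(128k)$ also differ. We do not claim that the dependence of the $1/\epsilon$ term on $\alpha$ and $\sigma$ is optimal. Mismatches are counted as triples, so a state-action pair that is wrong at every step counts $H$ times. Whether it can be counted once under stationary dynamics remains open.

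## A Comparison with related work

| Work | Simulator | Reward | Safe exploration | Deployments |
|---|---|---|---|---|
| Zhang et al. (2022) | none | fixed | no | $\mathcal O(H+\log\log N)$ |
| Huang et al. (2023) | none | any | yes | updated throughout |
| Qu et al. (2025) | separated mismatch | fixed | no | one per episode |
| Ni and Kamgarpour (2026) | separated mismatch | any | yes | one per episode |
| This paper | at most $k$ wrong rows | any | yes | any $R\ge1$ |

Zhang and Zanette (2023) design a single exploration policy from offline data of the same system. Their guarantee is local to the part of the system that those data cover.

Several ingredients of our proofs come from earlier work.

- The hybrid model, the mixture with $\pi^0$ and the tightened planning constraint follow Ni and Kamgarpour (2026).
- Exploring by maximizing the probability of each target follows Jin et al. (2020).
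- Lemma B.1 refines the explore-or-exploit argument of Kearns and Singh (2002), which Jiang (2018) applied to model repair.
- The design in Algorithm 2 is of Kiefer–Wolfowitz type, as in Zhang et al. (2022).
- The lower bound uses locks in series (Huang et al., 2022; Zhang et al., 2022), a tree with a waiting action (Domingues et al., 2021), and amplification through the Slater margin (Vaswani et al., 2022).

The new elements are the routing through guessed positions, its analysis at all reach levels, and the matching choice of entry probability in the lower bound.

## B Proofs

### B.1 Proof of Lemma 3.1

Generate the transitions from each triple using its own i.i.d. sequence. By Lemma C.3(1) and a union bound over triples and counts up to $N$, with probability at least $1-\delta/2$ we have $n_t(z)\,\mathrm{KL}(\hat p_z^t\|P_z)\le\beta$ for all $t$ and all visited $z$. Since $D^2\le\mathrm{KL}$, this gives $P_z\in\mathcal C_z^t$.

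Part 1 follows from the triangle inequality, because $\hat P_z^t\in\mathcal C_z^t$ as well. If $z\notin\mathcal B$, the row $P_z$ prevents flagging, and both $P_z$ and $\hat P^t_z$ lie within $\epsilon_s$ of $P_z^{\rm sim}$. This proves part 2. If $z\in\mathcal B$ is not flagged, then $\sigma\le\mathrm{TV}(\hat P_z^t,P_z)\le\sqrt{w_t(z)}$, which proves part 3.

For part 4, let $d=d^{P,\pi^t}(z)$. If $nd\le8\beta$, the claim follows from $w_{t+1}\le2$. Otherwise, given the past, the number of new visits to $z$ is binomial. By Lemma C.3(2), it is at least $nd/2$ except with probability $e^{-\beta}$, and then $d\,w_{t+1}(z)\le8\beta/n$. A union bound over $t$ and $z$ costs at most $\delta/2$. ∎

### B.2 Proof of Lemma 3.2

Let $W=\{u_1,\dots,u_l\}\subseteq Z$ with $h(u_1)<\dots<h(u_l)<h(z)$, and put $u_{l+1}=z$. Let $E_W$ be the event that $z$ is visited and that the triples of $Z$ visited before step $h(z)$ are exactly those of $W$.

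Conditioning successively on the visits to $u_1,\dots,u_l$ gives, for every $\pi$,

$$
\mathbb P^{Q,\pi}(E_W)\le v_{u_1}(1,s_1)\prod_{i=1}^l\sum_sQ_{u_i}(s)\,v_{u_{i+1}}\big(h(u_i)+1,s\big).
$$

Here we used that the functions $v_u$ are the same for $Q$ and $\hat P^t$. When $\pi[Z,z]$ draws $W$, which happens with probability $2^{-|Z|}$, it attains this bound with equality. The events $E_W$ partition the event that $z$ is visited, so summing over $W$ proves the lemma. ∎

### B.3 Progress within a deployment

In Sections B.3–B.5 we work on the event of Lemma 3.1. By part 2 of that lemma, $D^2(\hat P^t_z,P_z)\le4\epsilon_s$ outside $\mathcal B$. Since $\sum_zd^{P,\pi}(z)=H$, those rows contribute at most $28H\epsilon_s$ to the Hellinger bound of Lemma C.2.

**Lemma B.1.** Consider a deployment $t$ of Algorithm 1. Let $K,Z\subseteq\mathcal B$ be disjoint, and put $i=|Z|$ and $U=\mathcal B\setminus(K\cup Z)$. Suppose that some triple of $U$ has reach at least $\theta>0$, and that

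$$
\eta:=7\sum_{z\in K}q(z)w_t(z)+28H\epsilon_s\le\frac\theta{2^{i+4}k}.
$$

Then there is $u\in U$ such that every earlier triple of $U$ has reach below $\theta$, and

$$q(u)\,w_{t+1}(u)\le\frac{(M/2)^{i+1}}{2^{15}k^3\nu}.$$

*Proof.* Let $z^*$ be an earliest triple of $U$ with $p:=q(z^*)\ge\theta$. Let $U'$ consist of $z^*$ and all earlier triples of $U$. Every member of $U'$ has reach at most $p$ and has the first property claimed for $u$. Let $E$ be the event that $U'$ is visited.

We use two auxiliary kernels.

- The kernel $Q$ equals $P$ on $Z\cup U$ and $\hat P^t$ elsewhere. By Lemma C.2, $D^2(\mathbb P^{P,\pi},\mathbb P^{Q,\pi})\le\eta$ for all $\pi$.
- The kernel $Q'$ equals $P$ on $Z$ and $\hat P^t$ elsewhere. Lemma 3.2 applies to it.

These kernels differ only on $U$, and $E$ is decided before any row of $U$ is used. Therefore $\mathbb P^{Q,\pi}(E)=\mathbb P^{Q',\pi}(E)$ for all $\pi$.

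Let $\pi^*$ attain $q(z^*)$. Since $\eta\le p/4$, Lemma C.1 gives $\mathbb P^{Q',\pi^*}(E)\ge p/4$. So some $u_0\in U'$ has $d^{Q',\pi^*}(u_0)\ge p/(4k)$. By Lemma 3.2, the policy $\pi'=\pi[Z,u_0]$ satisfies

$$\mathbb P^{Q,\pi'}(E)=\mathbb P^{Q',\pi'}(E)\ge\frac p{2^{i+2}k}\ge4\eta .$$

A second use of Lemma C.1 gives $\mathbb P^{P,\pi'}(E)\ge p/(2^{i+4}k)$. Hence some $u\in U'$, possibly different from $u_0$, has $d^{P,\pi'}(u)\ge q(u)/(2^{i+4}k^2)$.

Since $U$ is nonempty, $i\le k-1$. The probe therefore draws $(Z,u_0)$ with probability at least $i!/(2kM^{i+1})$. Using $i!\ge4^i/16$, we obtain

$$d^{P,\pi^t}(u)\ge\frac{\alpha\,q(u)}{2^{10}k^3}\Big(\frac2M\Big)^{i+1}.$$

Lemma 3.1(4) and $n=2^{29}\beta k^6\nu/\alpha$ complete the proof. ∎

**Lemma B.2.** Let $\rho\in[g,1]$ and $\theta=\rho/(256k)$. Let $a$ be an integer with $1\le a\le2j$ and $M^a\le\nu\rho$. There are sets $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq\mathcal B$, one for each deployment of Algorithm 1, with the following properties, where $a_t=|K_t\setminus K_{t-1}|$.

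1. $a_t\le a$. If $a_t<a$, then $K_t$ contains every mismatch of reach at least $\theta$.
2. Every $u\in K_t\setminus K_{t-1}$ satisfies $q(u)w_{t+1}(u)\le(M/2)^{a_t}/(2^{15}k^3\nu)$.
3. If $u\in K_t$, then $K_t$ contains every earlier mismatch of reach at least $\theta$.
4. $7\sum_{z\in K_t}q(z)w_{t+1}(z)+28H\epsilon_s\le\theta/(2^{a+3}k)$. This also holds for $t=0$.

*Proof.* We first show that part 2, for all deployments up to $t$, implies part 4. Since the widths do not increase and $M^a\le\nu\rho$,

$$\sum_{z\in K_t}q(z)w_{t+1}(z)\le\frac\rho{2^{a+15}k^2}.$$

By (1), $a\le2j$ and $\rho\ge g$, the same quantity bounds $4H\epsilon_s$. The left side of part 4 is thus at most $14\rho/(2^{a+15}k^2)\le\theta/(2^{a+3}k)$.

Now suppose that $K_{t-1}$ has been constructed, and start from $Z=\emptyset$. Repeat the following step while $|Z|<a$ and some mismatch outside $K_{t-1}\cup Z$ has reach at least $\theta$: apply Lemma B.1 with $K=K_{t-1}$, and add the resulting $u$ to $Z$. The hypothesis of that lemma holds by part 4 for $t-1$, because $|Z|\le a-1$. When the process stops, $K_t=K_{t-1}\cup Z$ satisfies parts 1–3. ∎

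The sets $K_t$ appear only in the analysis. We may therefore choose a different $\rho$ for each triple.

### B.4 Proof of Theorem 4.1

The next lemma is the source of the exponent $\kappa$.

**Lemma B.3.** Under (a), (b) or (c), for each $\rho\in[g,1]$ there is an integer $1\le a\le2j$ with $M^a\le\nu\rho$ such that one of the following holds.

- (I) Some integer $1\le b\le a$ satisfies $(R-1)a+b\ge k$ and $M^b\le\nu g^2/\rho$.
- (II) $(R-1)a\ge k$, $M^a\le\nu\rho\sigma^2$ and $\nu\ge1/g^2$.

*Proof.* Under (a), take $a=b=j$.

Assume (b) or (c). The definition of $\kappa$ gives

$$(R-2)j+2\kappa-1\ge k.\tag{2}$$

Indeed, the left side equals $Rj=k$ if $R$ divides $k$, and equals $Rj-1\ge k$ otherwise.

Put $x=\log_M(\nu g)\ge\kappa$ and $y=\log_M(\rho/g)\ge0$, so that $M^{x+y}=\nu\rho$ and $M^{x-y}=\nu g^2/\rho$. Let $a_0=\lfloor x+y\rfloor$ and $b_0=\lfloor x-y\rfloor$. Then $a_0\ge j$ and $a_0+b_0>2\kappa-2$. As $2\kappa$ is an integer, $a_0+b_0\ge2\kappa-1$. By (2), $(R-1)a_0+b_0\ge k$.

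If $b_0\ge1$, take $a=\min\{a_0,2j\}$ and $b=\min\{b_0,a\}$. Either $(a,b)=(a_0,b_0)$, or $(R-1)a=2(R-1)j\ge k$. In both cases (I) holds.

If $b_0\le0$, then $\rho>\nu g^2/M$, which is impossible under (c). Under (b), it gives

$$\nu\rho\sigma^2>(\nu g\sigma)^2/M\ge M^{2\kappa-1}.$$

Take $a=2\kappa-1\in[j,2j]$. Then (II) follows from (2). ∎

*Proof of Theorem 4.1.* Safe exploration was shown in Section 3. For planning accuracy, we claim that

$$q(z)\,\mathrm{TV}(\hat P^{R+1}_z,P_z)\le g\qquad\text{for all }z\in\mathcal B.\tag{3}$$

This is trivial if $q(z)\le g$. Otherwise put $\rho=q(z)$. By Lemma 3.1(1), it suffices to prove $\rho\,w_{R+1}(z)\le g^2/\rho$. Take $a$ from Lemma B.3 and the sets $K_t$ from Lemma B.2.

*Case 1: $z\notin K_{R-1}$.* Since $q(z)\ge\theta$, Lemma B.2(1) shows that each of the first $R-1$ deployments added exactly $a$ triples. Hence $(R-1)a<k$, so (I) holds, and at most $b\le a$ mismatches remain. By Lemma B.2(1) again, $z\in K_R$. Lemma B.2(2) now gives

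$$\rho\,w_{R+1}(z)\le M^b/\nu\le g^2/\rho .$$

*Case 2: $z\in K_{R-1}$.* Let $Q$ equal $\hat P^R$ before step $h(z)$ and $P$ from that step on. Then $d^{Q,\pi}(z)=d^{\hat P^R,\pi}(z)$ for all $\pi$. By Lemma B.2(3), every earlier mismatch outside $K_{R-1}$ has reach below $\theta$. Lemmas C.2 and B.2(4) therefore give, for all $\pi$,

$$D^2(\mathbb P^{P,\pi},\mathbb P^{Q,\pi})\le\theta+14k\theta\le\rho/16.$$

The policy $\pi[\emptyset,z]$ maximizes $d^{Q,\pi}(z)$. Applying Lemma C.1 to it and to a policy attaining $q(z)$ yields

$$\sqrt{d^{P,\pi[\emptyset,z]}(z)}\ge\sqrt\rho-2\sqrt{\rho/16}=\sqrt\rho/2.$$

Under (I), set $L=M$. Otherwise (II) holds, and we set $L=k$. In that case Lemma B.2(2) gives $w_R(z)<\sigma^2$, so $z\in\hat{\mathcal B}^R\subseteq\mathcal B$ by Lemma 3.1.

In both cases the probe draws $(\emptyset,z)$ with probability at least $1/(2kL)$. Thus $d^{P,\pi^R}(z)\ge\alpha\rho/(8kL)$, and Lemma 3.1(4) gives

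$$\rho\,w_{R+1}(z)\le\frac{128\beta kL}{\alpha n}\le\frac L{k\nu}.$$

Under (I) this is at most $M/\nu\le g^2/\rho$. Under (II) it equals $1/\nu\le g^2\le g^2/\rho$. This proves (3).

By (3), (1) and Lemma C.2, every policy satisfies

$$\mathrm{TV}(\mathbb P^{P,\pi},\mathbb P^{\hat P,\pi})\le kg+2H\epsilon_s\le\gamma/4 .$$

All value errors are therefore at most $\tau\le\xi/8$, and Lemma C.4 applies. ∎

### B.5 Proof of Theorem 4.4

Apply Lemma B.2 to the first $R-1$ deployments, with $\rho=g$ and $a=\lceil k/(R-1)\rceil\le2j$. Since $(R-1)a\ge k$, the set $K=K_{R-1}$ contains every mismatch of reach at least $\theta=g/(256k)$. Part 2 of that lemma and the choice of $\nu$ give

$$\sum_{z\in K}q(z)w_R(z)\le\sigma g/2^{15}.\tag{4}$$

Call a kernel $Q$ *intermediate* if each of its rows comes from $P$, $\hat P^R$ or $\hat P^{R+1}$. As in Case 2 above, every intermediate $Q$ and every $\pi$ satisfy

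$$D^2(\mathbb P^{P,\pi},\mathbb P^{Q,\pi})\le15k\theta\le\lambda/4.\tag{5}$$

Applying (5) to both $Q$ and $\hat P^R$ gives

$$d^{Q,\pi}(z)\le\Big(\sqrt{\hat d^\pi(z)}+\sqrt\lambda\Big)^2\le2\big(\hat d^\pi(z)+\lambda\big).\tag{6}$$

**Safe exploration.** Since $\epsilon\le\xi$, we have $\lambda/4\le\alpha^2/64$. By (5), all value errors of $\hat P^R$ and $\hat P^{R+1}$ are at most $\xi/8$. So $\pi^0$ satisfies the constraint of the design program, and $V_c^{P,\pi^+}\ge\ell-3\xi/8$. The equal mixture $\pi^R$ is therefore feasible.

**Planning accuracy.** Fix $\pi$ with $V_c^{P,\pi}\ge\ell-\xi/8$. It satisfies the constraint of the design program, so first-order optimality of $\pi^+$ gives

$$\sum_{z\in\hat{\mathcal B}^R}\frac{\hat d^\pi(z)+\lambda}{\hat d^{\pi^+}(z)+\lambda}\le|\hat{\mathcal B}^R|\le k.\tag{7}$$

Let $F=\{z\in\hat{\mathcal B}^R:\hat d^{\pi^+}(z)\ge\lambda\}$. Let $Q$ equal $P$ on $F$ and $\hat P^{R+1}$ elsewhere. We bound $\mathrm{TV}(\mathbb P^{P,\pi},\mathbb P^{Q,\pi})$ by Lemma C.2, covering the rows outside $F$ by four groups.

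- Rows outside $\mathcal B$ contribute at most $2H\epsilon_s$.
- Rows in $\mathcal B\setminus K$ contribute at most $k\theta=g/256$.
- Rows in $K\setminus\hat{\mathcal B}^R$ have error at most $\sqrt{w_R(z)}\le w_R(z)/\sigma$, by Lemma 3.1(3). By (4), they contribute at most $g/2^{15}$.
- Rows in $\hat{\mathcal B}^R\setminus F$ have denominators below $2\lambda$ in (7). By (6), they contribute at most $4\lambda k=\gamma/8$.

The total is at most $3\gamma/16$.

For $z\in F$, (5) and Lemma C.1 give $d^{P,\pi^R}(z)\ge\hat d^{\pi^+}(z)/8\ge(\hat d^{\pi^+}(z)+\lambda)/16$. Combining Lemma C.2, Lemma 3.1, (6) and (7),

$$
D^2(\mathbb P^{Q,\pi},\mathbb P^{\hat P^{R+1},\pi})\le7\sum_{z\in F}d^{Q,\pi}(z)\,w_{R+1}(z)\le\frac{7\cdot512\,\beta k}{n'}\le\Big(\frac\gamma{16}\Big)^2.
$$

Hence $\mathrm{TV}(\mathbb P^{P,\pi},\mathbb P^{\hat P^{R+1},\pi})\le\gamma/4$, and Lemma C.4 applies. ∎

### B.6 Proof of Theorem 4.2

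Note that $\gamma\le1/256$. Fix an entry probability $\rho\in[160\gamma,1]$, to be chosen later, and put $\Delta=40\gamma/\rho\le1/4$. We write $\gtrsim$ for inequalities that hold up to an absolute constant.

**The simulator.** There are five absorbing states, *base*, *mid*, *good*, *bad* and *sink*, and an initial state, the *hall*. There are also $L$ *rooms*, where $L$ is the largest power of two not exceeding $S-6$. Thus $L\ge S/4$. Any other states are unreachable.

At step 1, action 2 leads to the hall with probability $\rho$ and to *mid* otherwise. Every other action leads to *base*.

Next come $k$ consecutive stages of $T=\lfloor H/(4k)\rfloor$ steps each. Our assumptions give $T\ge H/(8k)\ge2\log_2L$. Each stage has two parts.

1. In the first $\log_2L$ steps, an agent starting in the hall moves down a binary tree to a room of its choice. The rooms also serve as internal nodes, which is possible because transitions depend on the step.
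2. In the remaining steps, action 1 stays in the room, except at the last step of the stage, when it leads to *sink*. Every other triple (step, room, action) is a *door*.

In the simulator, all doors lead to *sink*. An agent that enters the hall during a stage stays there until the next stage begins. The number of doors per stage is

$$m=L(A-1)(T-\log_2L)\ge\frac M{128k}.$$

**The real systems.** Choose one door $J_l$ in each stage $l$, and choose a sign $\pm$. The doors $J_1,\dots,J_{k-1}$ lead to the hall. The door $J_k$ leads to *good* with probability $\frac12\pm\Delta$ and to *bad* otherwise. We call these doors *open*. All other rows are those of the simulator.

Exactly $k$ rows differ from the simulator, each at total variation distance one, and every row has at most two successors. So Assumptions 2.2 and 2.3 hold.

**Utilities.** Let $H'=\lfloor H/2\rfloor\ge H/3$. The utilities vanish except during the last $H'$ steps, when the agent is already in an absorbing state. There they are:

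| | *base* | *mid* | *good* | *bad*, *sink* |
|---|---|---|---|---|
| $c$ | $\frac12+2\xi/H'$ | $\frac12$ | $1$ | $0$ |
| $r$ | $0$ | $1$ | $1$ | $1$ |

Set $\ell=H'/2+\xi$. The policy $\pi^0$ that moves to *base* has margin $\xi$.

**Step 1: A correct output reveals the sign.** Let $\omega(\pi)$ be the probability that $\pi$ takes action 2 at step 1. Then $V_r^{P,\pi}=\omega H'$.

Under the sign $-$, we have $V_c^{P,\pi}\le H'/2+2\xi(1-\omega)$. Feasibility therefore forces $\omega\le1/2$.

Under the sign $+$, put $x=\rho\Delta H'/(2\xi)=20\epsilon H'/H^2\le1$. Consider the policy that has $\omega=(1+x)/2$ and passes through all open doors. Its constraint value is $\ell+\xi x^2$. Its reward exceeds $H'/2$ by $H'x/2\ge10\epsilon/9$. So $\epsilon$-optimality forces $\omega>1/2$.

Now draw $J_1,\dots,J_k$ independently and uniformly. For any algorithm meeting the Objective, the laws of its output under the two signs must be at total variation distance at least $4/5$.

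**Step 2: Delaying the doors.** Let $a\ge0$ be an integer with $b:=k-(R-1)a\ge1$. Consider a modified experiment. During deployment $t<R$, only $J_1,\dots,J_{ta}$ are open. During deployment $R$, all $k$ doors are open. The original and modified experiments can be coupled to agree unless an episode in some deployment $t<R$ tries $J_{ta+1}$.

In the modified experiment, the policy and the size of deployment $t$ are independent of the doors $J_l$ with $l>(t-1)a$. An episode tries at most one door per stage, and it observes nothing about that stage's open door beforehand. So in each such stage it picks the open door with conditional probability at most $1/m$. Given the past, it follows that:

- an episode of deployment $t<R$ tries $J_{ta+1}$ with probability at most $\rho m^{-a-1}$;
- an episode of deployment $R$ tries $J_k$ with probability at most $\rho m^{-b}$.

For an algorithm with budget $N$, the coupling thus fails with probability at most $N\rho m^{-a-1}$ under either sign.

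In the modified experiment, the sign affects only the visits to $J_k$ in deployment $R$. Each visit contributes a KL divergence of $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. We apply the chain rule to the joint law of the doors and the observations, and then Pinsker's inequality. With Step 1, this gives

$$\frac45\le2N\rho m^{-a-1}+\sqrt{8\Delta^2N\rho m^{-b}} .$$

Consequently,

$$N\gtrsim\min\Big\{\frac{m^{a+1}}\rho,\ \frac{m^b\rho}{\gamma^2}\Big\}.\tag{8}$$

**Step 3: Choosing $\rho$ for $R\ge2$.** First take $\rho=1$ and bound the number of visits to $J_k$ in the original experiment by $N$. The same KL argument gives $N\gtrsim1/\gamma^2$.

If $R$ does not divide $k$, take $a=j-1$. Then $b\ge j$, because $k\ge R(j-1)+1$. With $\rho=160\gamma$, inequality (8) gives $N\gtrsim m^j/\gamma$.

If $R$ divides $k$, take $a=b=j$ and $\rho=\min\{1,160\gamma\sqrt m\}$. When $\rho<1$, inequality (8) gives $N\gtrsim m^{j+1/2}/\gamma$. When $\rho=1$, we have $m\gtrsim1/\gamma^2$, and (8) gives $N\gtrsim m^j/\gamma^2$.

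Together, these bounds give $N\gtrsim\Phi_R(m)\ge\Phi_R(M/(128k))$. Safe exploration was not used.

**Step 4: One deployment.** Take $\rho=1$. Add one more real system, in which no door is open and action 2 at step 1 leads to *sink*. It has a single mismatch and satisfies all the assumptions. In this system, a policy is feasible only if $\omega\le\xi/(\ell+\xi)\le6\alpha$.

The deployed policy is chosen before any data arrive. It must therefore satisfy $\omega\le6\alpha$ with probability at least $9/10$, whatever the real system is. Modify the algorithm so that it collects no data when this inequality fails. The modified algorithm still identifies the sign with probability at least $4/5$, and its expected number of visits to $J_k$ is at most $6\alpha Nm^{-k}$. Hence

$$\frac35\le\sqrt{48\Delta^2\alpha Nm^{-k}},$$

which gives $N\gtrsim m^k/(\alpha\gamma^2)$. ∎

## C Supporting lemmas

**Lemma C.1 (Standard inequalities).** The distance $D$ is a metric. It satisfies $\mathrm{TV}\le D$, $D^2\le2\,\mathrm{TV}$ and $D^2\le\mathrm{KL}$. For every event $E$,

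$$\big|\sqrt{p(E)}-\sqrt{p'(E)}\big|\le D(p,p').$$

In particular, if $p(E)\ge x$ and $D^2(p,p')\le x/4$, then $p'(E)\ge x/4$.

**Lemma C.2 (Trajectory bounds).** For all kernels $Q,Q'$ and every policy $\pi$,

$$
\mathrm{TV}(\mathbb P^{Q,\pi},\mathbb P^{Q',\pi})\le\sum_zd^{Q,\pi}(z)\,\mathrm{TV}(Q_z,Q'_z),
$$

$$
D^2(\mathbb P^{Q,\pi},\mathbb P^{Q',\pi})\le7\sum_zd^{Q,\pi}(z)\,D^2(Q_z,Q'_z).
$$

The first inequality is the usual coupling bound. The second follows from the subadditivity of squared Hellinger distance (Jayram, 2009; in the form given by Foster et al., 2024). That result states that, for two laws of a finite random sequence, $D^2$ between the joint laws is at most $7$ times the expected sum, under the first law, of $D^2$ between the successive conditional laws. Here the policy's random draws have the same conditional laws under both kernels, so only transitions contribute.

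**Lemma C.3 (Concentration).**

1. Let $\hat p$ be the empirical distribution of $m$ independent samples from a distribution $p$ with at most $\Gamma$ support points. Then $\Pr(m\,\mathrm{KL}(\hat p\|p)>x)\le(m+1)^\Gamma e^{-x}$ (Cover and Thomas, 2006, Theorem 11.2.1).
2. A binomial random variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff's bound).

The last lemma is a variant of the planning lemma of Ni and Kamgarpour (2026).

**Lemma C.4 (Planning).** Let $\epsilon\le H/2$, and put $\mathrm{err}(\pi)=\max_f|V_f^{\hat P,\pi}-V_f^{P,\pi}|$. Suppose that $\mathrm{err}(\pi)\le\xi/8$ for all $\pi$, and that $\mathrm{err}(\pi)\le\tau$ whenever $V_c^{P,\pi}\ge\ell-\xi/8$. Then, for every $r$, the policy returned in Step 3 of Algorithm 1 is feasible and $\epsilon$-optimal.

*Proof.* Let $\pi^\star$ be an optimal feasible policy, and put $\pi'=(1-2\tau/\xi)\pi^\star+(2\tau/\xi)\pi^0$. Then

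$$V_c^{P,\pi'}\ge\ell+2\tau,\qquad V_r^{P,\pi'}\ge V_r^{P,\pi^\star}-2\tau H/\xi .$$

Since $\mathrm{err}(\pi')\le\tau$, the policy $\pi'$ satisfies the tightened constraint under $\hat P$.

The returned policy has real constraint value at least $\ell+\tau-\xi/8$. Its error is therefore at most $\tau$, so it is feasible. Comparing it with $\pi'$ under $\hat P$ shows that its suboptimality is at most $2\tau+2\tau H/\xi\le4\tau H/\xi=\epsilon$. ∎
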